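# COUNTS CAN BE ENOUGH: THE EXACT PRICE OF UNEVEN EXPLORATION UNDER CONTINUOUS MONITORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment with decaying exploration has two effective sample sizes. The count $N_T$ governs sample means under stationarity, and the smaller harmonic information $H_T$ governs inverse-propensity estimators. We ask which one governs a confidence sequence that must cover the running treatment effect for every array of bounded potential outcomes. For prespecified, polynomially decaying schedules, we find the optimal asymptotic width on stationary data, including its constant. With $\chi=\lim N_T/H_T$, the squared half-width exceeds the count-based iterated-logarithm benchmark by the factor

$$D(\chi)=\begin{cases}1,&1<\chi\le 8-4\sqrt2,\\[2pt] (1+\sqrt{1+\chi})^2/8,&8-4\sqrt2\le\chi\le3,\\[2pt] \chi^2/\{4(\chi-1)\},&\chi\ge3.\end{cases}$$

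Intervals centered at the augmented inverse-propensity estimator pay at least $\chi$. Uneven exploration is therefore asymptotically free up to $\chi\approx2.34$, and for large $\chi$ the usual width can be halved. Our construction has nonasymptotic coverage. The lower bound holds for every valid procedure, at almost every member of an exponential family through any given population.

## 1 INTRODUCTION

An adaptive experiment explores less as it ages, but its owner keeps looking at the results. Consider the retailer of Anonymous (2026), who serves an incumbent message A and diverts a shrinking share of customers to challengers B and C. Two schedules divert the same number of customers. One decays smoothly, and the other diverts five times as often on even rounds as on odd rounds. The second raises the variance of the augmented inverse-propensity-weighted (AIPW) estimator by 80%. Must its confidence intervals be wider too?

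Existing theory suggests so. Anonymous (2026) keeps separate ledgers for counts and inverse propensities, and shows that equal counts can hide arbitrarily different inverse-propensity variances. Confidence sequences for running effects are built on the second ledger (Howard et al., 2021; Waudby-Smith et al., 2022; Ham et al., 2023; Liang & Bojinov, 2023). The best of them match the iterated-logarithm rate of their estimators. That law constrains an estimator, however, and leaves open what the log itself can certify.

We show that the retailer's two schedules have the same optimal asymptotic width. The iterated logarithm pays for repeated opportunities to err. Inverse-propensity weighting pays for possible drift in the outcomes. Standard intervals multiply these prices, although a drift that recurs often becomes visible in the log. Only drifts rare enough to stay hidden need protection, and they offer fewer opportunities to err.

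Our contributions are:

1. **An exact price.** A planar extremal problem gives the constant $D(\chi)$ for the peak width and a second constant for the typical width (Theorem 3.1).
2. **A procedure attaining both constants.** It is valid for every outcome array and every base policy, and it improves on AIPW-centered intervals for every $\chi>1$ (Theorem 4.1).
3. **A matching lower bound.** No design-valid confidence sequence improves either constant, outside a null set of populations (Theorem 4.2).

Section 2 poses the problem, Section 3 builds the procedure, Section 4 states the guarantees, and Section 5 evaluates them on the campaign. Appendix B compares the closest work. Appendices C–F contain the proofs.

## 2 PROBLEM: MONITORING A FROZEN EVALUATION CLOCK

**One campaign, monitored forever.** Fix potential outcomes $Y_t(a)\in[0,1]$ for $t\ge1$ and $a\in[K]$, and a contrast $c\in\mathbb R^K$. Arm 1 is the incumbent. The target is
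$$\tau_T=T^{-1}\sum_{t\le T}\sum_a c_aY_t(a).$$
In round $t$, a base policy proposes an arm $B_t$ using the past log and a random seed $U$. Independently, we draw $E_t\sim\mathrm{Ber}(\rho_t)$ and $J_t\sim\nu$. The assigned arm $I_t$ is $J_t$ if $E_t=1$ (an *evaluation* round) and $B_t$ otherwise. The log $\mathcal F_t$ records $U$ and $(E_i,I_i,Y_i(I_i))_{i\le t}$. The base policy may use or ignore evaluation outcomes.

Intervals $\mathcal C_T$ computed from $\mathcal F_T$ are *design-valid at level $\delta$* if, for every fixed array,
$$\mathbb P\{\tau_T\in\mathcal C_T\text{ for all }T\}\ge1-\delta .$$

**Two ledgers.** The expected evaluation count and the harmonic information are
$$N_T=\sum_{t\le T}\rho_t,\qquad H_T=T^2\Big/\sum_{t\le T}\rho_t^{-1}.$$
We assume the following throughout.

**Condition 2.1 (Frozen schedule).** *The probabilities $\rho_t\in(0,1)$ and $\nu$ are deterministic, and $\nu_a>0$ for $a\ge2$. Moreover, $\rho_t\asymp t^{-\alpha}$ for some $\alpha\in(0,1)$, and $N_T/H_T\to\chi\in(1,\infty)$.*

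Coverage is required on all arrays, while width is measured on stationary ones. A *population* $P$ is a law on $[0,1]^K$ from which the rows $Y_t(\cdot)$ are drawn independently. Write $\mu_a,\sigma_a^2$ for its means and variances, and put
$$v(P)=\sum_{a\ge2}\frac{c_a^2\sigma_a^2}{\nu_a},\qquad w_T(P)=\sqrt{\frac{2v(P)\log\log T}{N_T}} .$$
Fix $0<\beta<\min\{1/2,1-\alpha\}$ and let $S_T=\#\{t\le T:B_t\ne1\}$. Call $P$ *settled* if $v(P)>0$ and $S_T=O(T^\beta)$ almost surely. This covers a frozen incumbent and any learner that leaves arm 1 only logarithmically often. The benchmark $w_T$ is then the iterated-logarithm radius of the contrast of sample means.

**Example 2.1 (The campaign).** *Messages A, B, C have Bernoulli outcomes with means $(0.3,0.2,0.2)$. The target is $B-A$, the base policy proposes A, and $\nu=(0,\frac12,\frac12)$. For $0\le\gamma<1$, let*
$$\rho_t=\tfrac12\{1+(-1)^t\gamma\}\,t^{-1/3}.$$
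*Every $\gamma$ gives $N_T\sim\frac34T^{2/3}$ and expected welfare loss $0.1N_T$, while $\chi=9/\{8(1-\gamma^2)\}$. The schedules in the introduction are $\gamma=0$ and $\gamma=2/3$.*

**What inverse-propensity centering costs.** Let $\pi_t(a)=\mathbb P(I_t=a\mid\mathcal F_{t-1})$. Even with the true outcome model, the AIPW estimator
$$\widehat\tau_T=\sum_ac_a\mu_a+T^{-1}\sum_{t\le T}\frac{c_{I_t}\{Y_t(I_t)-\mu_{I_t}\}}{\pi_t(I_t)}$$
pays the full ratio between the ledgers.

**Proposition 2.1 (The AIPW price).** *If $B_t\equiv1$ and $v(P)>0$, then $\limsup_T|\widehat\tau_T-\tau_T|/w_T=\sqrt\chi$ almost surely. Hence intervals centered at $\widehat\tau_T$ satisfy $\limsup_T|\mathcal C_T|/(2w_T)\ge\sqrt\chi$ almost surely on the event that they always cover.*

## 3 DRIFT-DEPENDENT CONFIDENCE REGIONS

### 3.1 From two ledgers to a planar problem

What does the log reveal beyond the AIPW estimate? This paragraph and the next are motivation only. Cut time into geometrically growing windows. Window $k$ supplies an unweighted mean and the difference between the weighted and unweighted means. In units of $\sqrt{2\log k}$ standard errors, this pair behaves like
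$$y=h+Z/\sqrt{2\log k},\qquad Z\sim\mathrm N(0,I_2),\qquad \mathbb P(\|y-h\|>r)=k^{-r^2}.$$
The target is $\ell_\kappa(h)=h_1+\kappa h_2$, where $\kappa=\sqrt{\chi-1}$. We call $h_2$ the *drift*. It vanishes under stationarity.

Zero drift can occur in every window, so it needs radius one. By the sparse-mixture detection boundary of Ingster (1997) and Donoho & Jin (2004), a drift $\theta\neq0$ can hide in about $k^{r(\theta)^2}$ of the first $k$ windows, where
$$r(\theta)=\begin{cases}1,&\theta=0,\\ \sqrt{1/2-\theta^2},&0<|\theta|\le1/2,\\ (1-|\theta|)_+,&|\theta|\ge1/2 .\end{cases}\tag{3.1}$$
This suggests retaining $h$ when $\|y-h\|\le r(h_2)$.

When $y_2=x$, the retained targets span a length
$$\mathcal W(x)=\max\big\{\ell_\kappa(h^+-h^-):\ \|h^\pm-(0,x)\|\le r(h^\pm_2)\big\}.$$

**Theorem 3.1 (Planar widths).** *Let $D$ be as in the abstract, and let $D_0(\chi)=\max\{1,(1+\chi)/4\}$. Then*
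$$\max_{|x|\le1}\mathcal W(x)=2\sqrt{D(\chi)},\qquad \mathcal W(0)=2\sqrt{D_0(\chi)} .$$
*Both values are attained by pairs with $|h_2^\pm|<1$.*

Radius one for every drift would give the AIPW length $2\sqrt\chi$.

### 3.2 From the planar region to a valid sequence

How can the smaller radii be safe when drift is frequent? We charge each window an observable amount whose expectation dominates its miscoverage probability, up to a summable term. The smaller radii are used only while the accumulated charges remain small.

For a window $W_k$ of rounds, define
$$n_k=|W_k|,\qquad M_k=\sum_{W_k}\rho_t,\qquad \kappa_k=\Big(\frac{M_k}{n_k^2}\sum_{W_k}\rho_t^{-1}-1\Big)^{1/2},$$
$$f_t=M_k^{-1/2}\Big(1,\ \kappa_k^{-1}\Big\{\frac{M_k}{n_k\rho_t}-1\Big\}\Big)^{\!\top}\quad(t\in W_k).$$
Direct expansion gives
$$\sum_{W_k}\rho_tf_tf_t^\top=I_2,\qquad \ell_{\kappa_k}(f_t)=\frac{\sqrt{M_k}}{n_k\rho_t},\qquad \frac1{n_k}\sum_{W_k}f_t=\frac{(1,\kappa_k)^\top}{\sqrt{M_k}}.\tag{3.2}$$

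Fix a large integer $L$, and set $\epsilon=1/L$ and $\eta=\epsilon^2/2$. Let $r_\epsilon(\theta)=1+\epsilon$ for $|\theta|\le\epsilon$, and $r_\epsilon(\theta)=r(\theta)+\epsilon$ otherwise. With $\zeta_k\sim\mathrm N(0,1/(2\log k))$, define
$$\mathcal I_{\epsilon,\kappa}(y)=\operatorname{conv}\{\ell_\kappa(h):\|y-h\|\le r_\epsilon(h_2)\},$$
$$\phi_k(x)=k^{-\eta}\min\{1,k^{(x^2-1)/2}\},\qquad \bar\phi_k=\mathbb E\phi_k(\zeta_k).$$

**Algorithm 1** (resolution $L$, starting index $j_0$). Put $t_k=\lfloor e^{k/L}\rfloor$, $b_k=t_{k-L^2}$ and $W_k=(b_k,t_k]$. For each $k\ge2^{j_0}$:

1. **Pilot.** Let $m_a,\widehat\sigma_a^2$ be the mean and variance of arm $a$'s evaluation outcomes up to time $b_k$, or zero if there are none. Set $\widehat v=\max\{1/k,\sum_{a\ge2}c_a^2\widehat\sigma_a^2/\nu_a\}$.
2. **Statistics.** With $\xi_t=E_t\sum_{a\ge2}\mathbf 1\{I_t=a\}c_a\{Y_t(a)-m_a\}/\nu_a$, compute
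$$y_k=\frac{\sum_{W_k}f_t\xi_t}{\sqrt{2\widehat v\log k}},\qquad \widehat\Sigma_k=\widehat v^{-1}\sum_{W_k}f_tf_t^\top\xi_t^2 .$$
Let $x_k$ be the second coordinate of $y_k$. The window *passes* if $\|\widehat\Sigma_k-I_2\|\le k^{-3}$.
3. **Charge.** Set $q_k=\phi_k(x_k)-\bar\phi_k$ if the window passes, and $q_k=k^{-\eta}$ otherwise.
4. **Account.** The indices in $[2^j,2^{j+1})$ with a common residue modulo $L^2$ form an *account*. Window $k$ is *open* if no partial sum of the earlier charges in its account exceeds $2^{-j\eta/2}$.
5. **Report.** If window $k$ is open and passes, report for $t_k\le T<t_{k+1}$
$$\mathcal C_T^{(L)}=\frac{n_k}T\Big\{\sum_{a\ge2}c_am_a+\sqrt{\frac{2\widehat v\log k}{M_k}}\ \mathcal I_{\epsilon,\kappa_k}(y_k)\Big\}+\frac{\mathcal R_T}T.\tag{3.3}$$

At all other times report $\mathbb R$. The interval $\mathcal R_T$, defined in (E.1), is an ordinary inverse-propensity interval for the incumbent and for the rounds outside $W_k$.

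## 4 THEORY: ATTAINING AND PRICING THE WIDTH

### 4.1 Attainability

Do the planar constants survive arbitrary outcomes and monitoring at every round? They do, once Algorithm 1 is intersected over resolutions.

**Theorem 4.1 (Design-valid attainability).** *For every $\delta\in(0,1)$ there is a sequence $(\mathcal C_T)$ that is design-valid at level $\delta$ under every base policy and satisfies, on every settled population,*
$$\limsup_{T\to\infty}\frac{|\mathcal C_T|}{2w_T}\le\sqrt{D(\chi)}\quad\text{a.s.},\qquad\quad \frac{|\mathcal C_T|}{2w_T}\le\sqrt{D_0(\chi)}+o_{\mathbb P}(1).$$

Neither constant depends on $\delta$. By splitting $\delta$, one can therefore cover finitely many contrasts, or intersect with a standard AIPW sequence to retain its guarantee on drifting arrays. If $\nu$ has full support, intersecting over the $K$ choices of incumbent removes the need to know where the base policy settles.

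### 4.2 Necessity

Could another use of the log do better? Given $P$ with $v(P)>0$, let $P^s$ have independent coordinates with marginals
$$P_1^s=P_1,\qquad P_a^s(dy)\propto e^{sc_ay/\nu_a}P_a(dy)\quad(a\ge2).$$
The law of the log depends only on the marginals, so this family passes through $P$ as far as the log is concerned.

**Theorem 4.2 (Lower bound for all procedures).** *Fix any base policy and any sequence $(\mathcal C_T)$ that is design-valid at level $\delta$ under it. For Lebesgue-almost every $s$ such that $P^s$ is settled, the following hold under $P^s$, with $w_T=w_T(P^s)$:*

*(a) $\mathbb P\big\{\limsup_T|\mathcal C_T|/(2w_T)\ge\sqrt{D(\chi)}\big\}\ge1-\delta$;*

*(b) $\limsup_T\mathbb P\{|\mathcal C_T|>2\lambda w_T\}\ge1-\delta$ for every $\lambda<\sqrt{D_0(\chi)}$.*

For binary outcomes these families are parallel lines in log-odds space. By Fubini's theorem, both bounds then hold at almost every settled mean vector.

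**Corollary 4.1 (The critical decay rate).** *If $\rho_t\sim\rho_0t^{-\alpha}$, then $\chi=1/(1-\alpha^2)$. The optimal peak width equals the count benchmark exactly when*
$$\alpha\le\sqrt{(6-\sqrt2)/8}\approx0.757 .$$
*The optimal typical width equals it exactly when $\alpha\le\sqrt{2/3}\approx0.816$.*

## 5 EVALUATION: CONSTANTS FOR THE CAMPAIGN

Table 1 evaluates the formulas on Example 2.1. No simulation is involved.

*Table 1: Squared half-width relative to $w_T^2$, at equal asymptotic counts and welfare.*

| $\gamma$ | AIPW-centered, $\chi$ | Optimal peak, $D$ | Optimal typical, $D_0$ |
|---|---|---|---|
| 0 | 1.125 | 1 | 1 |
| 2/3 | 2.025 | 1 | 1 |
| 3/4 | 2.571 | 1.044 | 1 |
| 0.9 | 5.921 | 1.781 | 1.730 |

Since $w_T^2$ is inversely proportional to the welfare loss, these entries are also welfare multipliers at equal width. For $\gamma=2/3$, AIPW centering requires about twice the necessary loss.

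## 6 DISCUSSION

Under continuous monitoring, the value of a frozen propensity path depends on both ledgers, and for moderately uneven paths the count alone determines it. The result has three limits. It concerns leading constants, and the starting times in our proof are far too large for practical use. Validity is for fixed arrays, so outcomes may not react to earlier assignments. Finally, the endpoints $\alpha\in\{0,1\}$ and outcome-dependent schedules are not covered.

## A NOTATION AND PROOF MAP

Norms are Euclidean or operator norms. The constant $C$ may change between lines. It never depends on $k$ or on the fixed array. Appendix D proves Proposition 2.1, Theorem 3.1 and Corollary 4.1. Appendices E and F prove Theorems 4.1 and 4.2, and each uses its own windows in (3.2).

## B CLOSEST WORK AND CONTRIBUTION BOUNDARY

The frozen evaluation channel, the two ledgers and the campaign come from Anonymous (2026), whose inference is at a fixed horizon. The ratio $\chi$ is the weighting design effect of Kish (1965). Howard et al. (2021) give nonasymptotic confidence sequences for running treatment effects with propensities bounded away from zero. Liang & Bojinov (2023) mix a bandit with a randomized channel and obtain asymptotic confidence sequences when its weight decays more slowly than $t^{-1/4}$.

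The closest upper bound is Proposition 3 of Waudby-Smith et al. (2022). It allows vanishing propensities and attains order $T^{-1}\sqrt{V_T\log\log V_T}$, where $V_T$ is an inverse-propensity variance process. Their setting is more general than ours, and their rate is not improved here. We determine the optimal constant for frozen schedules and show that $V_T$ alone does not set it.

For stationary means, iterated-logarithm lower bounds go back to Farrell (1964), and Ramdas & Martinez-Taboada (2026) give a recent construction with the sharp constant. Sahu & Wells (2026) price inference on current effects under smooth drift, up to logarithmic factors.

Several ideas are borrowed:

- Measuring length on a submodel while requiring coverage on a larger one follows Pratt (1961), Low (1997) and Armstrong & Kolesár (2018).
- The weighted-minus-unweighted diagnostic appears in DuMouchel & Duncan (1983).
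- The curve (3.1) is a reparametrized Ingster–Donoho–Jin boundary, and $\phi_k$ is a relative of higher criticism.
- Trusting stationarity until a test fails is familiar from Bubeck & Slivkins (2012) and Auer & Chiang (2016).
- The Hellinger product argument is that of Kakutani (1948).

To our knowledge, the drift-dependent region, the charge inequality (E.3), and the constants $D$ and $D_0$ are new.

## C AUXILIARY GAUSSIAN AND MARTINGALE TOOLS

We use three published results.

- **Berry–Esseen** (Bentkus, 2005). Let independent centered vectors $X_i\in\mathbb R^2$ have total covariance $\Sigma\succ0$. On every convex set, the law of their sum differs from $\mathrm N(0,\Sigma)$ by at most an absolute constant times $\sum_i\mathbb E\|\Sigma^{-1/2}X_i\|^3$.
- **Freedman's inequality** (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded by $b$, and has predictable variance at most $V$. Its maximum modulus exceeds $\sqrt{2Vz}+2bz/3$ with probability at most $2e^{-z}$.
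- **Lévy's Borel–Cantelli lemma.** For a filtration $(\mathcal G_k)$ and events $F_k\in\mathcal G_k$, almost surely $F_k$ occurs infinitely often if and only if $\sum_k\mathbb P(F_k\mid\mathcal G_{k-1})=\infty$.

**Lemma C.1 (The charge dominates miscoverage).** *Fix $\epsilon\in(0,1/2)$. For all large $k$ and all $\theta\in\mathbb R$,*
$$k^{-r_\epsilon(\theta)^2}\le\mathbb E\phi_k(\theta+\zeta_k)-\bar\phi_k+k^{-1-\epsilon},\qquad \mathbb E\phi_k(\zeta_k)^2\le Ck^{-1-2\eta}\sqrt{\log k}.$$

*Proof.* Let $Z$ be standard normal. Then $\bar\phi_k\le k^{-\eta-1/2}\mathbb Ee^{Z^2/4}=\sqrt2\,k^{-\eta-1/2}$. Also $\mathbb E\phi_k(\zeta_k)^2=k^{-2\eta}\mathbb E\min\{1,e^{Z^2/2}/k\}$. Splitting at $|Z|=\sqrt{2\log k}$ gives the second claim.

The function $\phi_k$ is nondecreasing in $|x|$, and $|\theta+\zeta_k|$ stochastically dominates $|\zeta_k|$. Thus $\mathbb E\phi_k(\theta+\zeta_k)\ge\bar\phi_k$, which proves the first claim for $|\theta|\le\epsilon$.

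By symmetry it remains to treat $\theta>\epsilon$. Put $x=\min\{2\theta,1\}$, so that $(1-x^2)/2+(x-\theta)_+^2=r(\theta)^2$. The Gaussian tail lower bound gives
$$\mathbb E\phi_k(\theta+\zeta_k)\ge\phi_k(x)\,\mathbb P(\zeta_k\ge x-\theta)\ge \frac{k^{-\eta-r(\theta)^2}}{C\sqrt{\log k}}.$$
Since $r(\theta)^2\le1/2-\epsilon^2$, subtracting $\bar\phi_k$ removes at most half of the right side for large $k$, uniformly in $\theta$. What remains is eventually at least $k^{-2\eta-r(\theta)^2}\ge k^{-(r(\theta)+\epsilon)^2}$. □

## D PROOFS OF THE BENCHMARK AND THE PLANAR WIDTHS

*Proof of Proposition 2.1.* Under $P$, the error $T(\widehat\tau_T-\tau_T)$ is a sum of independent centered terms. Term $t$ is bounded by $Ct^\alpha$ and has variance $v/\rho_t+O(1)$. The total variance is $V_T\sim vT^2/H_T\asymp T^{1+\alpha}$. Since $T^\alpha=o(\sqrt{V_T/\log\log V_T})$, Kolmogorov's law of the iterated logarithm applies. Finally, $T^{-1}\sqrt{2V_T\log\log V_T}\sim\sqrt\chi\,w_T$. □

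*Proof of Theorem 3.1.* Let $r_1$ equal $r$ except that $r_1(0)=1/\sqrt2$. On $[-1,1]$ it is even and concave, because its graph is a circular arc continued by two tangents.

The set $\{h:\|h\|\le r_1(h_2)\}$ is the ellipse $h_1^2+2h_2^2\le1/2$. By Cauchy–Schwarz, the maximum of $\ell_\kappa$ on it is $\sqrt{1+\chi}/2$. At $x=0$ the feasible set is the union of this ellipse and $[-1,1]\times\{0\}$. It is symmetric, so $\mathcal W(0)=\max\{2,\sqrt{1+\chi}\}$.

Now let $|x|\le1$. Every feasible $h$ has $|h_2|\le1$, since otherwise its radius is zero and $h_2=x$. There are three cases.

*Both drifts vanish.* The largest separation is 2, attained at $x=0$.

*Neither drift vanishes.* For $g=(h^+-h^-)/2$, concavity gives
$$\|g\|\le\{r_1(h_2^+)+r_1(-h_2^-)\}/2\le r_1(g_2).$$
So $g$ lies in the ellipse, and the separation is at most $\sqrt{1+\chi}$.

*Exactly one drift vanishes.* Let the other have modulus $\theta\in(0,1]$. The two discs meet exactly when the first coordinates of their centers differ by at most
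$$d(\theta)=\sqrt{\{1+r_1(\theta)\}^2-\theta^2}=\begin{cases}2^{-1/2}+\sqrt{1-2\theta^2},&\theta\le1/2,\\ 2\sqrt{1-\theta},&\theta\ge1/2.\end{cases}$$
Any meeting point has second coordinate in $[-1,1]$, and we can translate it to have first coordinate zero. The best separation is therefore $\max_\theta\{\kappa\theta+d(\theta)\}$.

The function $d$ is concave with $d'(1/2)=-\sqrt2$. If $\chi\le3$, the maximizer lies in $(0,1/2]$ and the value is $(1+\sqrt{1+\chi})/\sqrt2$. If $\chi\ge3$, the maximizer is $1-\kappa^{-2}$ and the value is $\kappa+1/\kappa=\chi/\sqrt{\chi-1}$.

The second case never exceeds both of the others, because $\sqrt{1+\chi}\le2$ for $\chi\le3$ and $\sqrt{1+\chi}<\chi/\sqrt{\chi-1}$. The third exceeds the first exactly when $\chi>8-4\sqrt2$. □

*Proof of Corollary 4.1.* We have $N_T\sim\rho_0T^{1-\alpha}/(1-\alpha)$ and $H_T\sim\rho_0(1+\alpha)T^{1-\alpha}$. Apply Theorems 4.1 and 4.2, and solve $\chi\le8-4\sqrt2$ and $\chi\le3$ for $\alpha$. □

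## E PROOF OF ATTAINABILITY

For large $k$, deleting $[1,b_k]$ changes each of $t_k$, $\sum_{t\le t_k}\rho_t$ and $\sum_{t\le t_k}\rho_t^{-1}$ by a relative amount $O(e^{-(1-\alpha)L})$. Hence $\limsup_k|\kappa_k-\kappa|\to0$ as $L\to\infty$. Choose $L_0\ge3$ so that this limsup is below $\kappa/2$ for all $L\ge L_0$, and fix such an $L$. For large $k$ we have $\|f_t\|\le CM_k^{-1/2}$. Both $1/M_k$ and $\max_{W_k}\rho_t$ decay exponentially in $k$.

### E.1 The remainder interval

For $t_k\le T<t_{k+1}$, let $R_T=T\tau_T-\sum_{t\in W_k}\sum_{a\ge2}c_aY_t(a)$. Define the observable terms
$$X_t=\frac{(1-E_t)\mathbf 1\{I_t=1\}c_1Y_t(1)}{1-\rho_t}+\mathbf 1\{t\notin W_k\}\sum_{a\ge2}\frac{E_t\mathbf 1\{I_t=a\}c_aY_t(a)}{\rho_t\nu_a}.$$
For a fixed array, $\sum_{t\le T}\mathbb E(X_t\mid\mathcal F_{t-1})$ differs from $R_T$ by at most $|c_1|S_T$. Up to time $t_{k+1}$, the centered terms are bounded by $C_0t_{k+1}^\alpha$ and have predictable variance at most
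$$V_k=C_0\Big(t_{k+1}+\sum_{t\le t_{k+1},\,t\notin W_k}\rho_t^{-1}\Big),$$
where $C_0$ depends only on $(c,\nu,\rho)$. Put $z_k=\log(2k^2)$ and
$$u_T=\sqrt{2V_kz_k}+\tfrac23C_0t_{k+1}^\alpha z_k+|c_1|S_T,\qquad \mathcal R_T=\sum_{t\le T}X_t+[-u_T,u_T].\tag{E.1}$$
By Freedman's inequality, $R_T\in\mathcal R_T$ throughout $[t_k,t_{k+1})$ except with probability at most $k^{-2}$.

We have $\limsup_kV_k/t_k^{1+\alpha}=O(1/L)$ and $Tw_T\asymp(t_k^{1+\alpha}\log k)^{1/2}$, with constants free of $L$. On a settled population, therefore,
$$\limsup_T\frac{u_T}{Tw_T}=O(L^{-1/2})\quad\text{a.s.}\tag{E.2}$$

### E.2 One window

Condition on $\mathcal F_{b_k}$, either for a fixed array or under a population. Let $h_k$ be the conditional mean of $y_k$, and let $\Sigma_k$ be the conditional covariance of $\sqrt{2\log k}\,y_k$.

**Lemma E.1 (Window approximation).** *For large $k$, uniformly over arrays and histories:*

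*(i) $\mathbb P(\|\widehat\Sigma_k-\Sigma_k\|>k^{-4}\mid\mathcal F_{b_k})\le k^{-3}$.*

*(ii) If $\|\Sigma_k-I_2\|\le2k^{-3}$, replacing $y_k$ by $h_k+Z/\sqrt{2\log k}$ changes the probability of any convex set by at most $Ck^{-3}$. The same bound holds for the expectations of $\phi_k(x_k)$ and $\phi_k(x_k)^2$.*

*Proof.* The $\xi_t$ do not involve the base proposals. They are conditionally independent and satisfy $|\xi_t|\le CE_t$. Since $\widehat v\ge1/k$,
$$\|\mathbb E\widehat\Sigma_k-\Sigma_k\|\le Ck\max_{W_k}\rho_t,\qquad \mathbb E\|\widehat\Sigma_k-\mathbb E\widehat\Sigma_k\|^2\le Ck^2/M_k.$$
Both bounds are exponentially small, so Chebyshev's inequality gives (i).

For (ii), the Berry–Esseen error is at most $Ck^{3/2}M_k^{-1/2}$. By Pinsker's inequality, $\mathrm N(0,\Sigma_k)$ and $\mathrm N(0,I_2)$ are within $Ck^{-3}$ in total variation. The functions $\phi_k$ and $\phi_k^2$ take values in $[0,1]$ and have convex sublevel sets. Integrating over levels gives the last claim. □

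### E.3 Coverage on every array

Fix an array. Conditionally on $\mathcal F_{b_k}$, we have $\mathbb E\xi_t=\rho_t\sum_{a\ge2}c_a\{Y_t(a)-m_a\}$. Thus (3.2) gives
$$\frac1{n_k}\sum_{t\in W_k}\sum_{a\ge2}c_aY_t(a)=\sum_{a\ge2}c_am_a+\sqrt{\frac{2\widehat v\log k}{M_k}}\ \ell_{\kappa_k}(h_k).$$
Let $F_k$ be the event that window $k$ passes and $\|y_k-h_k\|>r_\epsilon(h_{k,2})$. The report (3.3) can miss only if $R_T\notin\mathcal R_T$, or if window $k$ is open and $F_k$ occurs. We claim that, for large $k$,
$$\mathbb P(F_k\mid\mathcal F_{b_k})\le\mathbb E(q_k\mid\mathcal F_{b_k})+2k^{-1-\epsilon}.\tag{E.3}$$

If $\|\Sigma_k-I_2\|\le2k^{-3}$, this follows from Lemma E.1(ii), Lemma C.1 and the inequality $q_k\ge\phi_k(x_k)-\bar\phi_k$. Otherwise the window passes with probability at most $k^{-3}$, by Lemma E.1(i). Then the left side is at most $k^{-3}$ and the expected charge is at least $-k^{-3}$. This proves (E.3).

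Earlier windows in the same account end by time $b_k$, so openness is $\mathcal F_{b_k}$-measurable. The open windows form an initial segment of their account. Before the last of them, the charges total at most $2^{-j\eta/2}$, and the last adds at most $2^{-j\eta}$. Multiplying (E.3) by the indicator of openness and summing therefore gives
$$\mathbb P\{\exists T:\tau_T\notin\mathcal C^{(L)}_T\}\le\sum_{j\ge j_0}2L^2\,2^{-j\eta/2}+\sum_{k\ge2^{j_0}}(2k^{-1-\epsilon}+k^{-2}).$$
Choose $j_0=j_0(L)\ge L$ so that all preceding estimates apply and this bound is at most $\delta2^{-L}$. The choice depends on neither the array nor the base policy. Then $\mathcal C_T=\bigcap_{L\ge L_0}\mathcal C_T^{(L)}$ is design-valid at level $\delta$. Only finitely many resolutions have started at any given time.

### E.4 Width on a settled population

Now average over the rows as well. The conditional mean of $\xi_t$ is $\rho_t\sum_{a\ge2}c_a(\mu_a-m_a)$. Orthogonality in (3.2) gives $h_{k,2}=0$ exactly.

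Call the pilot *good* if $|\widehat v-v|\le k^{-4}$ and $|m_a-\mu_a|\le k^{-4}$ for all $a\ge2$. The pilot's sample sizes grow exponentially in $k$, so by the law of the iterated logarithm it is almost surely good for all large $k$. Since
$$\mathbb E(\xi_t^2\mid\mathcal F_{b_k})=\rho_t\sum_{a\ge2}c_a^2\{\sigma_a^2+(\mu_a-m_a)^2\}/\nu_a,$$
a good pilot gives $\|\Sigma_k-I_2\|\le Ck^{-4}$.

Given a good pilot, Lemma E.1 shows that the window fails to pass with probability at most $k^{-3}$. It also shows that $|x_k|>1+\epsilon$ has probability at most $2k^{-(1+\epsilon)^2}+Ck^{-3}$. Hence, almost surely, all late windows pass and satisfy $|x_k|\le1+\epsilon$. The same lemma gives $x_k\to0$ in probability.

To check openness, let $\widetilde q_k=\mathbf 1\{\text{good pilot}\}\{\phi_k(x_k)-\bar\phi_k\}$. By Lemmas C.1 and E.1, its conditional mean is $O(k^{-3})$ and its conditional variance is $O(k^{-1-2\eta}\sqrt{\log k})$. Over an account in $[2^j,2^{j+1})$, these sum to $O(4^{-j})$ and $O(\sqrt j\,2^{-2j\eta})$.

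By Doob's maximal inequality, some partial sum in that account exceeds $2^{-j\eta/2}$ with probability $O(\sqrt j\,2^{-j\eta})$. This is summable over all accounts. Since $q_k=\widetilde q_k$ eventually, all late windows are almost surely open.

Thus (3.3) is eventually in force. By (E.2), almost surely for all large $T$,
$$|\mathcal C_T^{(L)}|/w_T\le(1+e_L)\,|\mathcal I_{\epsilon,\kappa_k}((0,x_k))|+e_L,$$
where the deterministic numbers $e_L$ tend to zero as $L\to\infty$.

If $\epsilon_n\to0$ and $\theta_n\to\theta$, then $\limsup_n r_{\epsilon_n}(\theta_n)\le r(\theta)$. Taking convergent subsequences of extremal pairs therefore gives
$$\limsup_n|\mathcal I_{\epsilon_n,\kappa_n}((0,x_n))|\le\mathcal W(x)\quad\text{whenever }(\epsilon_n,\kappa_n,x_n)\to(0,\kappa,x).$$
Let $L\to\infty$ and apply Theorem 3.1. The eventual bound $|x_k|\le1+\epsilon$ yields the almost-sure claim of Theorem 4.1. The convergence $x_k\to0$ in probability yields the second claim. □

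## F PROOF OF THE LOWER BOUND

We construct a random array whose log is almost indistinguishable from stationary data, but on which narrow intervals must eventually miss.

First, we may assume that $S_T\le\Gamma T^\beta$ on every path, for a constant $\Gamma$. To see this, modify the experiment from the first proposal that would violate the bound: thereafter propose arm 1 and report $\mathbb R$. The modification remains design-valid. On a settled population, it agrees forever with the original with probability tending to one as $\Gamma\to\infty$. Both conclusions pass to this limit along integer $\Gamma$.

### F.1 Local experiments

Let $T_k=(k!)^{\lceil4/(1-\alpha)\rceil}$, and use the windows $W_k=(T_{k-1},T_k]$ in (3.2). Then
$$n_k\sim T_k,\quad M_k\sim N_{T_k},\quad M_k/M_{k-1}\ge k^4/C,\quad\kappa_k\to\kappa,\quad\log\log T_k\sim\log k,$$
and again $\|f_t\|\le CM_k^{-1/2}$.

Draw $s$ uniformly from a half-open dyadic interval $\mathcal S$. Let $g_k$ be the largest power of two not exceeding $1/(k\sqrt{M_k})$, and set $s_k=g_k\lfloor s/g_k\rfloor$. Given $s_{k-1}$, put
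$$\bar v=v(P^{s_{k-1}}),\qquad\omega_k=\sqrt{\frac{2\log k}{\bar vM_k}},\qquad\bar w_k=\bar v\omega_k,\qquad d_k=\frac{s_k-s_{k-1}}{\omega_k}.$$
Then $\bar w_k\sim w_{T_k}(P^s)$. For large $k$, the variable $d_k$ is conditionally uniform on a grid with mesh $g_k/\omega_k\to0$ and length $g_{k-1}/\omega_k\to\infty$.

For $h\in\mathbb R^2$, let $Q_h$ be the law of window $k$, given the past, when its rows are drawn independently from $P^{\vartheta_t(h)}$, where
$$\vartheta_t(h)=s_{k-1}+\omega_k\sqrt{M_k}\,f_t^\top h.$$
Let $\bar\tau(h)$ be the mean of $\tau_{T_k}$ under $Q_h$, given all earlier rows.

**Lemma F.1 (Likelihood and target expansions).** *Let $h,h'$ lie within a fixed distance of $(d,0)$ for some grid point $d$. Let $\Lambda$ be the log-likelihood ratio of the window's log under $Q_{h'}$ against $Q_h$. Uniformly in these points, in the past, and in $|p|\le2$,*
$$\mathbb E_{Q_h}e^{p\Lambda}=k^{p(p-1)\|h'-h\|^2+o(1)},\qquad \bar\tau(h')-\bar\tau(h)=\bar w_k\{\ell_\kappa(h'-h)+o(1)\}.$$

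*Proof.* Put $\psi_1=0$ and $\psi_a(s)=\log\int e^{sc_ay/\nu_a}P_a(dy)$ for $a\ge2$. These functions have bounded second and third derivatives, and
$$\sum_a\nu_a\psi_a''(s)=v(P^s)=\frac{d}{ds}\sum_ac_a\mu_a(P^s).$$
Write $\vartheta_t=\vartheta_t(h)$ and $\Delta_t=\vartheta_t(h')-\vartheta_t$. Uniformly, $\vartheta_t-s_{k-1}\to0$ and $|\Delta_t|\le C\omega_k$. Round $t$'s factor in $e^{p\Lambda}$ has conditional mean
$$\sum_a\pi_t(a)\,e^{\psi_a(\vartheta_t+p\Delta_t)-p\psi_a(\vartheta_t+\Delta_t)-(1-p)\psi_a(\vartheta_t)}=1+\tfrac12\{p(p-1)\bar v+o(1)\}\rho_t\Delta_t^2+O(\mathbf 1\{B_t\ne1\}\omega_k^2).$$
By (3.2), $\bar v\sum_t\rho_t\Delta_t^2=2\|h'-h\|^2\log k$. The last error terms total $O(T_k^\beta\omega_k^2)=o(1)$, because $\beta<1-\alpha$.

So the product of these predictable means equals $k^{p(p-1)\|h'-h\|^2+o(1)}$ on every path. The ratio of $e^{p\Lambda}$ to this product has expectation one, which proves the first formula. For the second, apply the last identity in (3.2) to $\bar\tau(h')-\bar\tau(h)=T_k^{-1}\sum_t\{\bar v+o(1)\}\Delta_t$. □

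### F.2 An almost stationary prior

Fix $0<\lambda<\sqrt D$ for part (a), or $0<\lambda<\sqrt{D_0}$ for part (b). Take an extremal configuration from Theorem 3.1 and scale it by a factor slightly below one. Since $r$ is positive on $(-1,1)$ and nonincreasing in $|\theta|$, we obtain points $h^0=(0,x)$, $h^+$, $h^-$ and a slack $\varepsilon\in(0,1)$ with
$$\|h^\pm-h^0\|^2+2\varepsilon\le r(h_2^\pm)^2,\qquad \ell_\kappa(h^+-h^-)\ge2\lambda+3\varepsilon.\tag{F.1}$$
In part (b), $x=0$.

Draw independent marks $\Theta_k$. Each nonzero $\theta\in\{h_2^+,h_2^-\}$ has probability $\varpi_k(\theta)=k^{r(\theta)^2-1-\varepsilon}$, and otherwise $\Theta_k=0$. Fix a large $k_0$. Draw the rows up to $T_{k_0}$ from $P^{s_{k_0}}$, and generate each window $k>k_0$ from $Q_{(d_k,\Theta_k)}$. Call the joint law $\Pi$.

The array is generated independently of $(U,E_t,J_t)_{t\ge1}$. Design validity therefore gives
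$$\Pi\{\exists T:\tau_T\notin\mathcal C_T\}\le\delta.\tag{F.2}$$

**Lemma F.2 (The drifts stay hidden).** *As $k_0\to\infty$, the law of the entire log under $\Pi(\cdot\mid s)$ approaches its law under $P^s$ in total variation, uniformly over $s\in\mathcal S$.*

*Proof.* Given $s$ and the earlier log, the log of window $k$ has density $1+\sum_\theta\varpi_k(\theta)(e^{\Lambda_\theta}-1)$ relative to $Q_{(d_k,0)}$. Here $\Lambda_\theta$ compares $Q_{(d_k,\theta)}$ with $Q_{(d_k,0)}$, and the sum has at most two terms.

For $z\ge-1$ we have $(\sqrt{1+z}-1)^2\le\min\{|z|,z^2\}$. Also, $\min\{|z|,z^2\}\le|z|^p$ for all real $z$ and $p\in[1,2]$. Choose $p=\min\{2,1/|\theta|\}$ for the term indexed by $\theta$. By Lemma F.1, the squared Hellinger distance is at most
$$C\sum_\theta\varpi_k(\theta)^p(1+\mathbb Ee^{p\Lambda_\theta})\le\sum_\theta k^{p\{r(\theta)^2-1-\varepsilon\}+p(p-1)\theta^2+o(1)}.$$
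In both nonzero branches of (3.1), $p\{r(\theta)^2-1\}+p(p-1)\theta^2=-1$. The bound is therefore $O(k^{-1-\varepsilon/2})$.

Under $Q_{(d_k,0)}$ the rows have law $P^{s_k}$. Replacing $s_k$ by $s$ costs Kullback–Leibler divergence, and hence squared Hellinger distance, at most $C(M_k+\Gamma T_k^\beta)g_k^2=O(k^{-2})$. The initial segment likewise costs $O(k_0^{-2})$.

These bounds hold for every earlier log. Integrating one window at a time shows that the Hellinger affinity of the two laws is at least
$$(1-Ck_0^{-2})\prod_{k>k_0}(1-Ck^{-1-\varepsilon/2}),$$
which tends to one. □

### F.3 Narrow intervals accumulate errors

Let $\mathcal G_k$ be generated by $s_k$, the log $\mathcal F_{T_k}$, and all rows up to $T_k$. Earlier rows depend on $s$ only through $s_{k-1}$. So, given $\mathcal G_{k-1}$, the variable $d_k$ is still uniform on its grid and independent of $\Theta_k$. Define
$$\mathsf{Miss}_k=\{\tau_{T_k}\notin\mathcal C_{T_k}\},\qquad\mathsf{Nar}_k=\{|\mathcal C_{T_k}|\le2\lambda\bar w_k\}.$$
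Round $h_1^\pm$ to multiples of the mesh, which changes them by $o(1)$. Write $Q_d^\bullet=Q_{h^\bullet+(d,0)}$ for $\bullet\in\{0,+,-\}$, and write $\operatorname{avg}_d$ for the average over the grid.

**Lemma F.3 (One-window error).** *Uniformly in the past,*
$$2k\,\Pi(\mathsf{Miss}_k\mid\mathcal G_{k-1})\ge\operatorname{avg}_dQ_d^0(\mathsf{Nar}_k)-o(1),\tag{F.3}$$
$$2k\,\Pi(\mathsf{Miss}_k\cup\mathsf{Nar}_k^{\mathsf c}\mid\mathcal G_{k-1})\ge1-o(1).\tag{F.4}$$

*Proof.* Let $\Lambda$ compare $Q_d^\pm$ with $Q_d^0$. Markov's inequality and Lemma F.1 with $p=-\varepsilon/2$ give
$$Q_d^0\big\{\Lambda<-(\|h^\pm-h^0\|^2+\varepsilon)\log k\big\}\le k^{-\varepsilon^2/4+o(1)}.$$
For large $k$ we have $\Pi(\Theta_k=h_2^\pm)\ge k^{r(h_2^\pm)^2-1-\varepsilon}$, including when $h_2^\pm=0$. By (F.1), every event $F$ determined by $\mathcal G_{k-1}$ and the window's log thus satisfies
$$\Pi(\Theta_k=h_2^\pm)\,Q_d^\pm(F)\ge k^{-1}\{Q_d^0(F)-o(1)\}.\tag{F.5}$$

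Let $F_d^\pm$ be the event that $\mathcal C_{T_k}$ contains no point within $\varepsilon\bar w_k$ of $\bar\tau(h^\pm+(d,0))$. By Lemma F.1 and (F.1), these two means are eventually more than $(2\lambda+2\varepsilon)\bar w_k$ apart. Hence $\mathsf{Nar}_k\subseteq F_d^+\cup F_d^-$.

Under $Q_d^\pm$, the conditional variance of $\tau_{T_k}$ is $O(1/T_k)$. Chebyshev's inequality gives
$$Q_d^\pm(F_d^\pm\setminus\mathsf{Miss}_k)=O(T_k^{-\alpha})=o(1/k).$$
For all but an $o(1)$ fraction of grid points $d$, the shifted point $d+h_1^\pm$ is also on the grid. Therefore (F.5) gives, for each sign,
$$k\,\Pi(\mathsf{Miss}_k\mid\mathcal G_{k-1})\ge\operatorname{avg}_dQ_d^0(F_d^\pm)-o(1).$$
Adding the two signs proves (F.3). For (F.4), repeat the argument with the events $F_d^\pm\cup\mathsf{Nar}_k^{\mathsf c}$, whose union is certain. □

### F.4 Conclusion

*Proof of Theorem 4.2(a).* By (F.4) and Lévy's lemma, $\mathsf{Miss}_k\cup\mathsf{Nar}_k^{\mathsf c}$ occurs infinitely often, $\Pi$-almost surely. Together with (F.2), this gives
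$$\Pi\Big\{\limsup_T\frac{|\mathcal C_T|}{2w_T(P^s)}\ge\lambda\Big\}\ge1-\delta.$$
The event depends only on $s$ and the log, and its definition does not involve $k_0$. Let $k_0\to\infty$. By Lemma F.2, the event's $P^s$-probability, averaged over $s\in\mathcal S$, is at least $1-\delta$.

This holds for every dyadic interval $\mathcal S$. Lebesgue's differentiation theorem gives the same bound for almost every $s$. Finally, let $\lambda\uparrow\sqrt D$ along a sequence. □

*Proof of Theorem 4.2(b).* Here $h^0=0$ and $\Pi(\Theta_k=0)\to1$, so
$$\operatorname{avg}_dQ_d^0(\mathsf{Nar}_k)=\Pi(\mathsf{Nar}_k\mid\mathcal G_{k-1})+o(1).$$
On the event of no miss, (F.3) and Lévy's lemma give, almost surely,
$$\sum_kk^{-1}\{\Pi(\mathsf{Nar}_k\mid\mathcal G_{k-1})-o(1)\}_+<\infty .$$
By Kronecker's lemma, the conditional probabilities of $\mathsf{Nar}_k$ have Cesàro limit zero. By the strong law for bounded martingale differences, so do the indicators of $\mathsf{Nar}_k$.

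Thus, for every $\lambda'<\lambda$, the set $\{k:|\mathcal C_{T_k}|>2\lambda'w_{T_k}(P^s)\}$ has density one with $\Pi$-probability at least $1-\delta$. As in part (a), this transfers to $P^s$ for almost every $s$. Fatou's lemma then gives
$$\liminf_n\frac1n\sum_{k\le n}\mathbb P_{P^s}\{|\mathcal C_{T_k}|>2\lambda'w_{T_k}\}\ge1-\delta.$$
Letting $\lambda'$ and $\lambda$ increase to $\sqrt{D_0}$ along sequences completes the proof. □
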